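# When Does a Destabilizing Nonlinearity Cause Divergence? Peak Gain at the Boundary of the Static O'Shea–Zames–Falb LMI

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rank-one solution of the dual O'Shea–Zames–Falb LMI can reveal a nonzero equilibrium of a discrete-time feedback system. We ask whether the state can then also diverge. We assume a Schur stable plant with feedthrough norm below one, and a non-strict primal solution with a positive definite Lyapunov matrix and a nonsingular multiplier. We prove that the worst-case peak gain over repeated slope-restricted nonlinearities is finite, even on a wider slope interval, if and only if the identity and ReLU loops are globally asymptotically stable. Under strict complementarity, two dual variables decide which case occurs. In the finite case, the gain for $d$-dimensional channels is $e^{\Theta(d)}$, and the overshoot vanishes with the disturbance exactly when $d\le3$.

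## 1. Introduction

Recurrent neural networks and first-order optimization algorithms can be written as linear systems in feedback with copies of one slope-restricted nonlinearity. Static O'Shea–Zames–Falb (OZF) multipliers give a linear matrix inequality (LMI) that is sufficient for their absolute stability (Fetzer and Scherer, 2017). Gyotoku et al. (2025) showed that a rank-one solution of the dual LMI, subject to a sign condition, yields an admissible nonlinearity with a nonzero equilibrium.

A second equilibrium rules out global convergence. It leaves open whether some admissible nonlinearity makes the origin Lyapunov unstable, or lets a bounded disturbance drive the state to infinity. One might expect so, because rescaling the nonlinearity moves the equilibrium to any amplitude. However, each amplitude then uses a different nonlinearity, whereas a diverging trajectory must pass through all amplitudes with the same one.

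We answer this question at the boundary of feasibility of the LMI. We assume that $A$ is Schur stable, that $\|D\|<1$, and that the non-strict LMI has a solution with $P\succ0$ and a nonsingular multiplier. The last assumption holds at the boundary for generic plants (Proposition 3). The results are as follows.

1) The peak gain is finite, uniformly over a slope interval strictly containing $[0,1]$, if and only if the identity and ReLU loops are globally asymptotically stable (GAS). For odd scalar nonlinearities only the identity matters. No rank condition is needed (Theorems 6 and 10).

2) If an equilibrium is detected under strict complementarity, the gain is finite exactly when the dual variables $f,g$ are not both zero. If they vanish and no detected channel input is zero, every small increase of the slope gives exponential divergence without disturbance (Theorem 7).

3) In the finite case of 2), let each channel be $d$-dimensional, with a gradient nonlinearity. The LMI is unchanged, but the gain is $e^{\Theta(d)}$ and the permissible widening of the slope interval is $e^{-\Theta(d)}$. Arbitrarily small disturbances can cause a fixed overshoot exactly when $d\ge4$ (Theorem 7).

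The closest earlier results concern convergence or the $\ell_2$ gain. Seiler and Carrasco (2021) construct periodic orbits from OZF duality conditions. Kharitenko and Scherer (2024) prove that the dynamic OZF test is exact when all channel dimensions are allowed, and we use their vector extension of the loop. Kharitenko (2026) certifies stability beyond the OZF limit with copositive multipliers. Our bounds remain valid after a nonzero equilibrium has appeared, where no test that implies convergence can succeed.

The proofs use the interpolation theorem of Taylor et al. (2017), applied to absolute stability by Van Scoy and Lessard (2022). The threshold between dimensions three and four comes from Kuiper's (1964) theorem on convex bodies. Confining perturbed trajectories between levels at which a Lyapunov function strictly decreases is a classical idea; see Benaïm (1999).

*Notation:* $|\cdot|$ is the Euclidean or Frobenius norm, $\|D\|$ is the spectral norm, and $\mathbf 1$ is the all-ones vector. States and disturbances are measured by $\|x\|^2=\operatorname{trace}(x^TPx)$, where $P\succ0$ is the Lyapunov matrix fixed in Section 2.2. The projection onto a closed convex cone $\mathcal K$ is $\Pi_{\mathcal K}$. Positive constants $c,K$, and those in $O(\cdot)$, may change from line to line. They may depend on the plant and its certificate, but not on $d$, the nonlinearity or the trajectory.

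## 2. Basics on Peak Gain and Static OZF Multipliers

### 2.1 The Feedback System and Its Peak Gain

Consider

$$
x(k+1)=Ax(k)+Bw(k)+r(k),\qquad z(k)=Cx(k)+Dw(k),\qquad w_i(k)=\phi(z_i(k)). \tag{1}
$$

Here $x,r\in\mathbb R^{n\times d}$, and $z_i,w_i\in\mathbb R^d$ are the rows of $z,w\in\mathbb R^{m\times d}$. We write $v=z-w$. The system of Gyotoku et al. (2025) is the case $d=1$, $r=0$.

Throughout, $A$ is Schur stable and $\|D\|<1$. Fix $\varepsilon_0>0$ with $(1+\varepsilon_0)\|D\|<1$. For $0\le\varepsilon\le\varepsilon_0$, let $\mathbf\Phi_d(\varepsilon)$ consist of the gradients $\phi=\nabla F$ on $\mathbb R^d$ such that $F(0)=0$, $\phi(0)=0$, and

$$F+\tfrac\varepsilon2|\cdot|^2\quad\text{and}\quad\tfrac{1+\varepsilon}2|\cdot|^2-F\quad\text{are convex}.$$

Thus $\mathbf\Phi_1(\varepsilon)=\mathrm{slope}[-\varepsilon,1+\varepsilon]$. These maps are $(1+\varepsilon)$-Lipschitz, so (1) is well-posed and reads $x(k+1)=T_\phi(x(k))+r(k)$. The class is compact under locally uniform convergence and invariant under $\phi\mapsto\phi(t\,\cdot)/t$ for $t>0$.

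The *peak gain* of a class is the least $\gamma\in[1,\infty]$ such that

$$\|x(k)\|\le\gamma\max\{\|x(0)\|,\ \sup_l\|r(l)\|\}$$

for every nonlinearity in the class and every trajectory. Finite peak gain implies Lyapunov stability of the origin and boundedness of all unforced trajectories. We denote the peak gain of $\mathbf\Phi_d(0)$ by $\gamma_d$.

**Lemma 1.** *There is $c_0\in(0,\varepsilon_0]$, independent of $d$, such that if $\gamma_d<\infty$, then $\mathbf\Phi_d(c_0/\gamma_d)$ has peak gain at most $2\gamma_d$. The same holds for the odd subclasses.*

*Proof.* For $\phi\in\mathbf\Phi_d(\varepsilon)$, put $\hat\phi=(\phi+\varepsilon\,\mathrm{id})/(1+2\varepsilon)\in\mathbf\Phi_d(0)$. Then

$$|\phi(z)-\hat\phi(z)|=\varepsilon|2\hat\phi(z)-z|\le\varepsilon|z|,$$

so $\|T_\phi(x)-T_{\hat\phi}(x)\|\le K\varepsilon\|x\|$. Treat this difference as an additional disturbance. If $2K\varepsilon\gamma_d\le1$, the bound $2\gamma_d$ follows by induction on $k$. ∎

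### 2.2 The Primal and Dual LMIs

For $M\in\mathbb R^{m\times m}$, define

$$\alpha_i=M_{ii}-\sum_{j\ne i}|M_{ij}|,\qquad \beta_j=M_{jj}-\sum_{i\ne j}|M_{ij}|.$$

We call $(i,j)$ a *link* if $i\ne j$ and $M_{ij}\ne0$, and then put $\sigma_{ij}=-\operatorname{sign}M_{ij}$. The matrix is doubly dominant, $M\in\mathbb{DD}$, if $\alpha,\beta\ge0$. It is doubly hyperdominant, $M\in\mathbb{DHD}$, if in addition every $\sigma_{ij}=1$. Expansion gives

$$2y^TMy=\sum_i(\alpha_i+\beta_i)y_i^2+\sum_{\text{links}}|M_{ij}|(y_i-\sigma_{ij}y_j)^2 .$$

For $M\in\mathbb{DD}$ it follows that

$$\ker M=\ker M^T=\{y:\ (\alpha_i+\beta_i)y_i=0\ \text{for all }i,\ \ y_i=\sigma_{ij}y_j\ \text{on all links}\}, \tag{2}$$

and that $y^TMy>0$ outside this kernel.

Let $L=L(P,M)$ be the symmetric matrix of the quadratic form

$$(x,w)\mapsto(Ax+Bw)^TP(Ax+Bw)-x^TPx+2(Cx+Dw-w)^TMw$$

on $\mathbb R^{n+m}$. The LMIs for $\mathrm{slope}[0,1]$ are the following.

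**Primal LMI.** Find $P\succ0$ and $M\in\mathbb{DHD}$ with $L\prec0$. For odd nonlinearities, $M\in\mathbb{DD}$ is allowed.

**Dual LMI** (for $\mathbb{DHD}$). Find $H\succeq0$ with $H\neq0$, vectors $f,g\ge0$, and an entrywise nonpositive $X$ with zero diagonal, such that

$$[A\ \ B]H[A\ \ B]^T=H_{11},\qquad [0\ \ I]H[C\ \ D-I]^T=\mathbf 1f^T+g\mathbf 1^T+X. \tag{3}$$

Here $H_{11}$ is the leading $n\times n$ block of $H$.

**Definition 2.** A *marginal certificate* is a pair $(P,M)$ with $P\succ0$, $M\in\mathbb{DD}$ nonsingular, and $L(P,M)\preceq0$.

The next proposition shows that generic plants have such a certificate at the limit of primal feasibility.

**Proposition 3.** *Let $(A,B,C)$ be minimal. Suppose that, for every nonzero $e\in\{0,\pm1\}^m$, the entries of $CBe$ are nonzero and have distinct absolute values. If the primal LMI for $(A,\nu B,C,\nu D)$ is feasible along a sequence $\nu\to1$, then there is a marginal certificate with $M$ in the same multiplier class.*

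*Proof.* A limit of normalized solutions gives $(P,M)\ne0$ with $P\succeq0$ and $L\preceq0$.

If $Px=0$, the form at $(x,0)$ equals $(Ax)^TPAx\ge0$. Hence $(x,0)\in\ker L$, which gives $PAx=0$ and $M^TCx=0$. Likewise, if $Mw=0$, evaluation at $(0,w)$ gives $PBw=0$.

Suppose $M$ is singular. By (2), its kernel contains a nonzero $e\in\{0,\pm1\}^m$, and then $M^TCBe=0$. By (2) and the hypothesis, there are no links and $\alpha=\beta=0$, so $M=0$. Then $\ker P$ is $A$-invariant and contains the range of $B$. Controllability gives $P=0$, a contradiction.

Thus $M$ is nonsingular. The invariant subspace $\ker P$ therefore lies in $\ker C$, and observability gives $P\succ0$. ∎

### 2.3 A Dissipation Identity

**Lemma 4** (Taylor et al., 2017). *A finite family $(z_p,w_p,F_p)$ consists of points, gradients and values of a convex function with 1-Lipschitz gradient if and only if, for all $p,q$,*

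$$\Delta_{pq}:=F_p-F_q-\langle w_q,z_p-z_q\rangle-\tfrac12|w_p-w_q|^2\ge0 .$$

For $\phi=\nabla F\in\mathbf\Phi_d(0)$, define

$$a(z)=F(z)-\tfrac12|\phi(z)|^2,\qquad b(z)=\langle z-\phi(z),\phi(z)\rangle-a(z).$$

The inequality of Lemma 4 becomes

$$\Delta(z,z')=a(z)+b(z')-\langle z-\phi(z),\phi(z')\rangle\ge0. \tag{4}$$

In particular, $\Delta(z,z)=0$, $a(z)=\Delta(z,0)\ge0$ and $b(z)=\Delta(0,z)\ge0$.

Fix a marginal certificate, and assume that $M\in\mathbb{DHD}$ or that $\phi$ is odd. Stack $x$ and $w$ into a matrix $\xi$. Substituting (4) into $\sum M_{ij}\langle v_i,w_j\rangle$ gives

$$
\begin{aligned}
\|x\|^2-\|T_\phi(x)\|^2={}&-\operatorname{trace}(\xi^TL\xi)+2\sum_i\alpha_ia(z_i)+2\sum_j\beta_jb(z_j)\\
&+2\sum_{\text{links}}|M_{ij}|\,\Delta(z_i,\sigma_{ij}z_j).
\end{aligned} \tag{5}
$$

Every term on the right is nonnegative.

A *ladder* is one nonlinearity $\phi\in\mathbf\Phi_d(0)$ together with unforced trajectories $x_s$, $s=1,2,\dots$, such that $\|x_s(k)\|=s$ for all $k\ge0$. Every term of (5) vanishes along a ladder.

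**Lemma 5.** *If there is a marginal certificate with $M\in\mathbb{DHD}$ and $\gamma_d=\infty$, then a ladder exists. The same holds for $M\in\mathbb{DD}$ and the odd subclass.*

*Proof.* By rescaling, for each $l$ there are $\phi_l$ and a trajectory $x^l$ with

$$\|x^l(0)\|\le1,\qquad \sup_k\|r^l(k)\|\le1/l,\qquad \|x^l(N_l)\|>l$$

at some time $N_l$. Pass to a subsequence with $\phi_l\to\phi$.

For $s<l$, let $k_{l,s}$ be the last time before $N_l$ at which $\|x^l\|\le s$. By (5), the norm grows by at most $1/l$ per step. Hence $N_l-k_{l,s}\to\infty$, and $\|x^l(k_{l,s}+k)\|\to s$ for each $k\ge0$. A diagonal subsequence of the shifted states and inputs converges to a ladder. ∎

## 3. Peak Gain Analysis for Slope-Restricted Nonlinearities

In this section $M\in\mathbb{DHD}$. We use the graph with $2m$ vertices $\mathsf a_i,\mathsf b_j$, in which $\mathsf a_i\mathsf b_j$ is an edge if $i=j$ or $(i,j)$ is a link. At a given state, these vertices carry the values $a(z_i)$ and $b(z_j)$.

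The *roots* are the $\mathsf a_i$ with $\alpha_i>0$ and the $\mathsf b_j$ with $\beta_j>0$. If $M$ is nonsingular, every component contains a root, since otherwise the indicator vector of its indices would lie in (2). Whenever (5) vanishes,

$$\text{roots have value }0,\qquad a(z_i)+b(z_j)=\langle v_i,w_j\rangle\ \text{ on every edge}. \tag{6}$$

### 3.1 A Necessary and Sufficient Condition

**Theorem 6.** *Suppose there is a marginal certificate with $M\in\mathbb{DHD}$. For each $d$, the following are equivalent:*

*(i) For every closed convex cone $\mathcal K\subset\mathbb R^d$, the unforced loop with $\phi=\Pi_{\mathcal K}$ is GAS.*

*(ii) $\gamma_d<\infty$.*

*(iii) $\mathbf\Phi_d(\varepsilon)$ has finite peak gain for some $\varepsilon>0$.*

*They hold for every $d$ if the dual LMI (3) has no solution with $f=g=0$.*

For $d=1$, condition (i) concerns only $\phi(z)=z$ and $\phi(z)=\max(z,0)$. Indeed, the zero map gives a stable loop, and $\min(z,0)$ is equivalent to $\max(z,0)$ under $x\mapsto-x$.

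*Proof.* Lemma 1 shows that (ii) and (iii) are equivalent.

*Proof of (ii)⇒(i):* Each $\Pi_{\mathcal K}$ belongs to $\mathbf\Phi_d(0)$. If its loop is not GAS, then by (5) it has an unforced trajectory $\bar x$ whose norm tends monotonically to a positive limit. By positive homogeneity, $x(k)=(k+1)\bar x(k)$ solves (1) with the bounded disturbance $r(k)=\bar x(k+1)$. Thus $\gamma_d=\infty$.

*Proof of (i)⇒(ii):* Suppose $\gamma_d=\infty$, so that ladders exist. For a ladder, let $\mathcal N$ be the set of vertices whose values vanish for all $s$ and $k$. Choose a ladder for which $\mathcal N$ is as large as possible. We claim that $\mathcal N$ contains every vertex.

Otherwise, since $\mathcal N$ contains the roots, some edge $\mathsf a_i\mathsf b_j$ has exactly one end in $\mathcal N$. Choose integers $t_l\to\infty$ such that $\phi(t_l\,\cdot)/t_l$ converges, and such that $x_{st_l}(k)/t_l$ and the corresponding inputs converge for all $s,k$. The limit is a ladder. The vertices of $\mathcal N$ still vanish on it, because $a$ and $b$ scale quadratically and depend continuously on $(\phi,z)$.

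Fix $s,k$. Let $v^l,w^l$ be the values of $v_i/t_l,\ w_j/t_l$ at the state $x_{st_l}(k)$, and let $\bar v,\bar w$ be their limits.

Suppose $\mathsf b_j\in\mathcal N$. By (6), $a(z_i)=t_l^2\langle v^l,w^l\rangle$ at this state. Apply (4) to $z_i$ at level $st_l$ and $z_j$ at level $st_{l'}$. This gives

$$\langle v^l,w^{l'}\rangle\le\frac{t_l}{t_{l'}}\langle v^l,w^l\rangle .$$

Letting $l'\to\infty$ and then $l\to\infty$ yields $\langle\bar v,\bar w\rangle\le0$. If instead $\mathsf a_i\in\mathcal N$, the same bound holds for $\langle v^{l'},w^l\rangle$, with the same conclusion.

By (6) and $a,b\ge0$, both ends of the edge vanish on the limit ladder. This contradicts maximality and proves the claim.

Now (4) gives $\langle v_i(k),w_j(k')\rangle\le0$ along $x_1$ for all $i,j,k,k'$, with equality when $(i,k)=(j,k')$. Let $\mathcal K$ be the closed convex cone generated by all the $w_j(k')$. Then $z_i=w_i+v_i$ is an orthogonal decomposition with $w_i\in\mathcal K$ and $v_i$ in the polar cone. Hence $w_i=\Pi_{\mathcal K}(z_i)$, and the trajectory $x_1$ violates (i).

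*Proof of the last assertion:* If (i) fails, take $\bar x$ as above, and let $H$ be a limit point of $N^{-1}\sum_{k<N}\xi(k)\xi(k)^T$ along it. Then $H\succeq0$ and $H\neq0$. The first equation of (3) follows by telescoping. The entries on the left of the second equation are limits of averages of $\langle w_i,v_j\rangle$. For a cone projection these products are nonpositive, and they vanish for $i=j$. Thus (3) holds with $f=g=0$. ∎

### 3.2 Detecting Divergence by the Dual LMI

Suppose that (3) has a solution with

$$H=hh^T,\qquad h=\begin{bmatrix}h_1\\h_2\end{bmatrix},\qquad Ah_1+Bh_2=h_1. \tag{7}$$

These are the rank and sign conditions of Gyotoku et al. (2025). Put $w^*=h_2$, $z^*=Ch_1+Dh_2$ and $v^*=z^*-w^*$. Their theorem states that $h_1\ne0$ and that some $\phi_{\rm wc}\in\mathrm{slope}[0,1]$ satisfies $\phi_{\rm wc}(z_i^*)=w_i^*$ for all $i$. Thus $h_1$ is an equilibrium, and the system is not absolutely stable.

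To describe what can happen beyond this, we define two quantities:

- $\varepsilon_d$ is the supremum of the $\varepsilon\le\varepsilon_0$ for which $\mathbf\Phi_d(\varepsilon)$ has finite peak gain.
- $\Gamma_d(\delta)$ is the supremum of $\|x(k)\|$ over all $k$, all $\phi\in\mathbf\Phi_d(0)$, and all trajectories with $\|x(0)\|\le1$ and $\sup_l\|r(l)\|\le\delta$.

Rescaling gives $\gamma_d\le\Gamma_d(\delta)/\delta$ for $0<\delta\le1$.

**Theorem 7.** *Suppose that (3) has a solution satisfying (7). Suppose also that there is a marginal certificate with $M\in\mathbb{DHD}$ and $\dim\ker L=1$ (strict complementarity).*

*(i) If $f=g=0$, then $\gamma_d=\infty$ for all $d$. If also every $z_i^*\ne0$, there is a cone $\mathcal K\subset\mathbb R$ such that, for all $\nu>1$ near $1$, the loop with $\phi=\nu\Pi_{\mathcal K}$ has a nonzero unforced trajectory $\lambda^kx(0)$ with $\lambda>1$.*

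*(ii) If $(f,g)\ne0$, then for an absolute constant $\kappa>1$ and all $d$,*

$$c\,\kappa^d\le\gamma_d\le K\,2^{28d},\qquad c\,2^{-28d}\le\varepsilon_d\le K\kappa^{-d}.$$

*(iii) If $(f,g)\ne0$, then $\lim_{\delta\downarrow0}\Gamma_d(\delta)=1$ if and only if $d\le3$.*

A *double normal* of a convex body is a chord orthogonal to supporting hyperplanes at both its ends. We use the following theorem of Kuiper (1964), also stated as Theorem A in Rivière et al. (2018).

**Proposition 8** (Kuiper). *The lengths of the double normals of a convex body in $\mathbb R^3$ form a set of measure zero. In $\mathbb R^4$, some centrally symmetric, strictly convex body has a continuous arc of double normals of nonconstant length.*

*Proof of Theorem 7.* Normalize $\|h_1\|=1$. Let $a_i^*,b_j^*$ be the vertex values for $\phi_{\rm wc}$ at $h_1$. Since (5) vanishes at this equilibrium, $h$ spans $\ker L$ and the starred values satisfy (6). The diagonal of (3) gives

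$$a_i^*+b_i^*=v_i^*w_i^*=f_i+g_i. \tag{8}$$

*Proof of (i):* All $a_i^*,b_j^*$ vanish by (8). As in the proof of Theorem 6, $w_i^*=\Pi_{\mathcal K}(z_i^*)$ for a cone $\mathcal K\subset\mathbb R$. Theorem 6, applied to $\mathcal K\times\{0\}\subset\mathbb R^d$, gives $\gamma_d=\infty$.

Now let $d=1$ and suppose that every $z_i^*\ne0$. The matrix $\Lambda=\operatorname{diag}(w_i^*/z_i^*)$ has diagonal entries $0$ and $1$. For $(x,\nu)$ near $(h_1,1)$, the signs of the $z_i$ do not change, so

$$T_{\nu\Pi_{\mathcal K}}(x)=A_\nu x,\qquad A_\nu=A+\nu B\Lambda(I-\nu D\Lambda)^{-1}C.$$

The quadratic form $\|x\|^2-\|A_1x\|^2$ is nonnegative near $h_1$ and vanishes at $h_1$, so it is positive semidefinite. The eigenvalue $1$ of $A_1$ is therefore semisimple. It is simple, because fixed points near $h_1$ give vectors in $\ker L$.

Consequently $A_\nu x_\nu=\lambda_\nu x_\nu$ with real $\lambda_\nu\to1$, and the stacked state and input satisfy $\xi_\nu=h+O(\nu-1)$. At $x_\nu$ we have

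$$v=(I-\Lambda)z-(1-1/\nu)w.$$

If $\Lambda_{ii}=0$ and $\Lambda_{jj}=1$, then $v_i^*w_j^*\ne0=a_i^*+b_j^*$, so $M_{ij}=0$ by (6). Thus $(I-\Lambda)M\Lambda=0$, and the definition of $L$ gives

$$(\lambda_\nu^2-1)\|x_\nu\|^2=\xi_\nu^TL\xi_\nu+2(1-1/\nu)\,w^TMw .$$

The first term is $O((\nu-1)^2)$. Since $A$ is Schur stable, $w^*\ne0$, and so $w^{*T}Mw^*>0$. Hence $\lambda_\nu>1$ for $\nu>1$ near $1$.

*An estimate for (ii) and (iii):* Let $0<\delta\le1$ and $\Gamma_d(\delta)>R\ge1$. We claim that there are vectors $u_s\in\mathbb R^d$, $s\in[1,R]$, such that

$$|u_s|=s,\qquad \langle u_s,u_t\rangle\le s^2+K_1\sqrt\delta\,t^2\quad(s\le t). \tag{9}$$

Here $K_1\ge1$ is independent of $d$, $\delta$ and $R$.

Take one nonlinearity and one trajectory that starts in the unit ball and exceeds norm $R$. For each $s$, choose a step with $\|x\|\le s<\|T_\phi(x)+r\|$. Then

$$s-\delta<\|T_\phi(x)\|\le\|x\|\le s,$$

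so (5) is at most $2\delta s^2$. Since $L$ is negative definite on $h^\perp$,

$$\xi=hu_s^T+O(\sqrt\delta\,s)$$

for some $u_s$. This forces $|u_s|=s+O(\sqrt\delta\,s)$, so we may take $|u_s|=s$.

By (5), the roots have values $O(\delta s^2)$, and on each edge

$$a(z_i)+b(z_j)=v_i^*w_j^*s^2+O(\sqrt\delta\,s^2).$$

Comparing with the starred values along paths from the roots gives

$$a(z_i)=a_i^*s^2+O(\sqrt\delta\,s^2),\qquad b(z_j)=b_j^*s^2+O(\sqrt\delta\,s^2).$$

By (8), some starred vertex value is positive, whereas the roots have starred value zero. Hence some edge $\mathsf a_i\mathsf b_j$ has starred value zero at one end and $v_i^*w_j^*>0$ at the other. Apply (4), taking the positive end at level $s$ and the zero end at level $t$. We obtain

$$v_i^*w_j^*\langle u_s,u_t\rangle\le v_i^*w_j^*s^2+O(\sqrt\delta\,t^2),$$

which proves (9).

*Proof of the upper gain bound in (ii):* Put $\sqrt\delta=4^{-5d}/(3K_1)$, and suppose $\Gamma_d(\delta)>4^{4d}$. Let $S$ be the Gram matrix of the $N=4d+1$ unit vectors $u_{4^p}/4^p$, $0\le p\le4d$. By (9),

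$$S_{pq}\le4^{-|p-q|}+4^{-d}/3 .$$

The positive entries of each row therefore sum to at most $1+\frac23+\frac13=2$. The sum of all entries of a Gram matrix is nonnegative, so $\sum|S_{pq}|\le4N$. Since $S$ has trace $N$ and rank at most $d$,

$$N^2/d\le\sum S_{pq}^2\le\sum|S_{pq}|\le4N,$$

contradicting $N=4d+1$. Thus $\gamma_d\le4^{4d}/\delta=9K_1^2\,2^{28d}$. Lemma 1 gives the lower bound on $\varepsilon_d$.

*Proof of (iii) for $d\le3$:* Suppose $\Gamma_d(\delta)>R>1$ for all $\delta>0$. Take a Hausdorff limit of the closures of the sets $\{u_s\}$ along a sequence $\delta\downarrow0$. The limit is a compact set $E\subset\mathbb R^d\subset\mathbb R^3$ whose lengths fill $[1,R]$, and

$$\langle u,u'\rangle\le\min(|u|^2,|u'|^2)\qquad(u,u'\in E).$$

Let $E'$ be the part of $E$ in one closed orthant. Consider the convex hull of $E'$, $-E'$ and the unit ball. For each $u\in E'$, this body lies in the slab $|\langle u,\cdot\rangle|\le|u|^2$, so $[-u,u]$ is a double normal. By Proposition 8, the lengths in $E'$ form a null set. Finitely many null sets cannot cover $[1,R]$, a contradiction.

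The remaining assertions follow from the construction below.

### 3.3 Concrete Construction of Paths of Equilibria

**Lemma 9.** *Let $0\le\varepsilon\le\varepsilon_0$. Suppose that a possibly infinite family $(z_p,w_p,F_p)$ contains $(0,0,0)$ and satisfies $\Delta_{pq}\ge-\frac\varepsilon4|z_p-z_q|^2$ for all $p,q$. Then some $\phi\in\mathbf\Phi_d(\varepsilon)$ has $\phi(z_p)=w_p$ for all $p$.*

*Proof.* Put $\hat w_p=(w_p+\varepsilon z_p)/(1+2\varepsilon)$ and $\hat F_p=(F_p+\frac\varepsilon2|z_p|^2)/(1+2\varepsilon)$. The transformed data satisfy

$$(1+2\varepsilon)\hat\Delta_{pq}=\Delta_{pq}+\tfrac\varepsilon4|z_p-z_q|^2+\tfrac{\varepsilon}{1+2\varepsilon}\big|w_p-w_q-\tfrac12(z_p-z_q)\big|^2\ge0 .$$

Lemma 4 and compactness of $\mathbf\Phi_d(0)$ give an interpolant $\hat\phi$. Take $\phi=(1+2\varepsilon)\hat\phi-\varepsilon\,\mathrm{id}$. ∎

Given $E\subset\mathbb R^d$, consider the data

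$$\big(z_i^*u,\ w_i^*u,\ F_{\rm wc}(z_i^*)|u|^2\big),\qquad 1\le i\le m,\quad u\in E\cup\{0\},$$

where $F_{\rm wc}$ is the potential of $\phi_{\rm wc}$. For the pair $(i,u),(j,u')$, direct expansion gives

$$\Delta=a_i^*|u|^2+b_j^*|u'|^2-v_i^*w_j^*\langle u,u'\rangle . \tag{10}$$

Since $a_i^*+b_j^*\ge v_i^*w_j^*$ by (4), this is nonnegative whenever

$$0\le\langle u,u'\rangle\le\min(|u|^2,|u'|^2). \tag{11}$$

Any interpolant of these data has $h_1u^T$ as an equilibrium for every $u\in E$. If $E$ is a continuous path, the state can be moved along it by the arbitrarily small disturbances $r(k)=h_1(u_{k+1}-u_k)^T$.

1\) *A path in dimension four.* Center Kuiper's body at the origin. By symmetry and strict convexity, its double normals have the form $[-u,u]$. Their endpoints therefore give a path $p$, avoiding the origin and of nonconstant length, with $\langle p(t),p(t')\rangle\le|p(t)|^2$.

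Choose a short subpath on which the length is nonconstant and all inner products are positive. Restrict it to run from a point of minimal length to one of maximal length, and rescale. We obtain $p:[0,1]\to\mathbb R^4$ whose points satisfy (11), with

$$1=|p(0)|\le|p(t)|\le|p(1)|=\rho,\qquad\rho>1.$$

Lemma 9 with $\varepsilon=0$ now gives $\Gamma_d(\delta)\ge\rho$ for all $d\ge4$ and $\delta>0$. This completes (iii).

2\) *An unbounded path.* Let $J=\lfloor d/4\rfloor\ge2$, and choose $J$ orthogonal copies of $\mathbb R^4$ in $\mathbb R^d$. For $j\ge0$, let $p_j$ be the path $\rho^jp$ placed in copy $j\bmod J$. The points $p_j(1)$ and $p_{j+1}(0)$ are orthogonal and have equal length. Join them by a quarter circle centered at the origin, and let $E$ be the resulting unbounded path.

Every $u\in E$ has the form $u=\sum_j\theta_jp_j(t_j)$, with one index or two consecutive indices, where

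$$\theta_j\ge0,\qquad \sum_j\theta_j^2=1,\qquad |p_j(t_j)|=|u|\in[\rho^j,\rho^{j+1}].$$

Put $\eta=\rho^{1-J}$. For $u,u'\in E$, let $\ell=\max(|u|,|u'|)$. There are two cases.

- Suppose $\min(|u|,|u'|)>\eta\ell$. The indices occurring in $u$ and $u'$ then differ by less than $J$, so only equal indices contribute to $\langle u,u'\rangle$. Since $\sum\theta_j\theta_j'\le1$, inequality (11) holds.
- Suppose $\min(|u|,|u'|)\le\eta\ell$. Then (10) is at least $-K\eta\ell^2$. It can be negative only if $z_i^*,z_j^*\ne0$, and in that case $|z_i^*u-z_j^*u'|\ge c\ell$ when $\eta$ is small.

For large $d$, Lemma 9 therefore applies with $\varepsilon=K\eta$. The resulting nonlinearity admits unbounded trajectories under arbitrarily small disturbances. Thus $\varepsilon_d\le K\kappa^{-d}$ with $\kappa=\rho^{1/4}$, where enlarging $K$ covers the remaining $d$.

Finally, Lemma 1 gives $\gamma_d\ge c_0/\varepsilon_d\ge c\kappa^d$. This completes the proof of Theorem 7. ∎

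**Remark.** Since $\gamma_d\to\infty$, no argument with constants independent of $d$ can give the finite gain in (ii). Time invariance is also essential. If $\phi_{\rm wc}$ could be rescaled at every step, then $x(k)=(k+1)h_1$ would solve (1) with $r(k)=h_1$.

### 3.4 Examples

Let $n=d=1$, $m=2$, $D=0$ and $0<\tau<1/3$. Consider

$$
\begin{aligned}
\Sigma_1:\quad x^+&=(1-\tau)x+\tau\big(2\phi(x)-\phi(2x)\big)+r,\\
\Sigma_2:\quad x^+&=(1-\tau)x+\tau\big(\phi(x)+\phi(-x)\big)+r.
\end{aligned}
$$

The two systems coincide for every linear $\phi$. For $\phi\in\mathrm{slope}[0,\nu]$, both large brackets have modulus at most $\nu|x|$. Both systems are therefore absolutely stable for $\nu<1$. At $\nu=1$ they satisfy the hypotheses of Theorem 7, with $P=1$ and the following data.

| | $\Sigma_1$ | $\Sigma_2$ |
|---|---|---|
| $M/\tau$ | $\begin{bmatrix}2&-1\\-1&1\end{bmatrix}$ | $I_2$ |
| $-\xi^TL\xi/\tau$ | $(1-\tau)(x-2w_1+w_2)^2+(x-w_2)^2$ | $(1-\tau)(x-w_1-w_2)^2+(x-w_1+w_2)^2$ |
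| $h^T$ | $(1,1,1)$ | $(1,1,0)$ |
| $f^T,\ g^T$ | $(0,1),\ (0,0)$ | $(0,0),\ (0,0)$ |
| $\phi_{\rm wc}$ | unit saturation | ReLU |

For $\Sigma_2$, the choice $\phi(z)=\nu\max(z,0)$ multiplies positive states by $1+\tau(\nu-1)$. Divergence thus starts as soon as $\nu>1$.

For $\Sigma_1$, the peak gain stays finite much further. Let $\nu\le(1-\tau)/(2\tau)$ be a positive integer and let $\phi\in\mathrm{slope}[0,\nu]$. Then $T_\phi$ is nondecreasing. For $y>0$, put $q_j=\phi(2^jy)/(2^jy)\in[0,\nu]$. Some $0\le j<4\nu$ has $q_j-q_{j+1}\le1/4$, and for this $j$,

$$T_\phi(2^jy)=2^jy\big(1-\tau+2\tau(q_j-q_{j+1})\big)\le2^jy-\tau y/2 .$$

The same argument applies on the negative axis. Hence some interval between $[-y,y]$ and $[-16^\nu y,16^\nu y]$ is invariant under disturbances $|r|\le\tau y/2$. The peak gain is at most $2\cdot16^\nu/\tau$.

With $\tau=0.01$, absolute stability is lost at slope $1$, but the peak gain is still finite at slope $49$. This ratio is unbounded as $\tau\downarrow0$.

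## 4. Peak Gain Analysis for Odd Slope-Restricted Nonlinearities

For odd scalar nonlinearities, the larger multiplier class $\mathbb{DD}$ is available, and the criterion reduces to an eigenvalue test.

**Theorem 10.** *Let $d=1$, and suppose there is a marginal certificate with $M\in\mathbb{DD}$. The following are equivalent:*

*(i) $A+B(I-D)^{-1}C$ is Schur stable.*

*(ii) The odd members of $\mathrm{slope}[0,1]$ have finite peak gain.*

*(iii) The odd members of $\mathrm{slope}[-\varepsilon,1+\varepsilon]$ have finite peak gain for some $\varepsilon>0$.*

*Proof.* Lemma 1 shows that (ii) and (iii) are equivalent. The implication (ii)⇒(i) is proved as in Theorem 6, with $\phi=\mathrm{id}$.

*Proof of (i)⇒(ii):* If the gain is infinite, Lemma 5 gives a ladder with odd $\phi$. In one dimension,

$$\Delta(z,z')=\int_{z'}^z\big(\phi(t)-\phi(z')\big)\big(1-\phi'(t)\big)\,dt,$$

and the integrand has constant sign. So if $\Delta(z,z')=0$, then between $z'$ and $z$ the function $\phi$ has at most two affine pieces, with slopes $0$ and $1$.

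Fix a state of the ladder. By (5), this applies to the closed interval between $z_i$ and $\sigma_{ij}z_j$ for each link. It also applies between $0$ and $z_i$ whenever $\alpha_i+\beta_i>0$, and, by oddness, to the reflections of all these intervals. There are at most $2m^2$ intervals in total.

They cover $(0,\max_i|z_i|)$. Indeed, suppose that $t$ is not covered. Set $e_i=\operatorname{sign}z_i$ if $|z_i|>t$, and $e_i=0$ otherwise. Then $e\ne0$ lies in the set (2), contrary to nonsingularity of $M$.

If the inputs $z_i$ are unbounded over the ladder, it follows that $\phi$ has finitely many affine pieces on $\mathbb R$, all with slope $0$ or $1$. By oddness, $\phi(z)-\vartheta z$ is then bounded for some $\vartheta\in\{0,1\}$. If the inputs are bounded, the same holds along the ladder with $\vartheta=0$.

In either case, every $x_s$ solves one fixed Schur stable linear system, with an input bounded independently of $s$. Thus $\limsup_k\|x_s(k)\|$ is bounded independently of $s$, contradicting $\|x_s(k)\|=s$. ∎

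The system $\Sigma_1$ illustrates this theorem too. Its detected nonlinearity is odd, and its identity loop has eigenvalue $1-\tau$.

## 5. Conclusion

Under a marginal static OZF certificate, the worst-case peak gain is infinite exactly when the loop with some cone projection fails to be GAS. For scalar channels this means the identity or ReLU, and for odd scalar nonlinearities the identity alone. For a detected equilibrium with strict complementarity, the dual variables $f,g$ separate infinite gain from uniform boundedness on a wider slope interval.

Two questions remain open. The upper bound on $\varepsilon_d$ uses disturbances, so it does not determine the slope at which unforced trajectories first diverge when $(f,g)\ne0$. We have also not treated the feasibility boundary of dynamic or copositive multipliers.
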